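# Memory time of driven random networks under optimal decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a random rate network driven by white noise forgets its input. The decoder may be any function of the present state, and it may know a fraction $\kappa<1$ of the input variance as context. The network has tanh units and Gaussian couplings of any strength. It is brought to its stationary mean-field state by a vanishing warm-up input, and its size is sent to infinity before time. We first prove a replica formula for the mutual information between input and state, although the same couplings act at all times. We deduce that the information per neuron about input older than $\tau$ is $\exp(2\lambda_\kappa\tau+o(\tau))$. The exponent is given by the bottom of the spectrum of an explicit Schrödinger operator. It is the same for every positive fraction of observed neurons, including the whole noiseless state. Without context, the decay rate is that of the known linear memory curve. In the weak-signal limit $\kappa\to1$, the memory time diverges exactly on the mean-field transition line to chaos, where it grows as $(1-\kappa)^{-1/2}$.

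---

A recurrent network keeps a fading trace of its input, and this trace is widely believed to last longest at the edge of chaos. Schuecker, Goedeke and Helias [1] tested this belief in the rate network of Sompolinsky, Crisanti and Sommers [2] with white-noise drive. Using dynamic mean-field theory, they located the transition to chaos and computed the memory curve [3] of a sparse linear readout. The two results did not line up. The memory curve has no singularity at the transition, and the network part of the memory capacity peaks before it.

A linear readout of a few neurons gives only a lower bound on what the state contains. A nonlinear decoder that sees all neurons might recover much older input, and it might be sensitive to the transition. Other calculations leave this open. They treat linear networks [4], sparse readouts [5,6], or linear readouts and covariances [7,8]. Reference [6] includes mutual information, for a single neuron and weak input.

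Settling the question requires the entropy of the whole state at fixed couplings. Replica formulas for such entropies have been proved for feed-forward networks with independent weights in each layer [9–11]. The proof for arbitrary depth [11] is an induction over layers, which is unavailable when one matrix acts at all times. For recurrent networks, the closest work we know is a nonrigorous replica analysis of a partly observed kinetic Ising model [12].

Here we prove the replica formula for recurrent networks with Gaussian couplings and Gaussian drive (Theorem 1). From it we obtain the exact exponential rate of forgetting under optimal decoding (Theorem 2). The rate depends on how much of the input the decoder already knows, and it connects the two calculations of [1]. At one end it is the decay rate of the linear memory curve. At the other it is set, outside the chaotic phase, by the mean-field Lyapunov exponent (Proposition 3). We also show that, without context and in the sparse limit, no decoder exceeds the memory curve of [1] (Theorem 4).

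## I. Driven network and its mean-field state

We consider

$$\dot x_i=-x_i+\sum_{j=1}^N J_{ij}\,\phi(x_j)+\xi_i(t),\qquad \phi=\tanh, \tag{1}$$

with independent $J_{ij}\sim\mathcal N(0,g^2/N)$ and independent white inputs. The stationary input intensity is $2\sigma^2$, and $g,\sigma>0$ are arbitrary.

Let $f(k)=\langle\phi(X)\phi(X')\rangle$, where $X,X'$ are centered Gaussians with variance $c_0$ and covariance $k$. The stationary mean-field variance $c_0$ and the even autocorrelation $c(\tau)$ of [1] are determined by

$$U(k)=k^2-2g^2\!\int_0^k\! f,\qquad U(c_0)=\sigma^4,\qquad c(0)=c_0,\qquad \dot c=-\sqrt{U(c)}\quad(\tau>0). \tag{2}$$

For a function $k(\tau)$ with values in $[0,c_0]$, put

$$\lambda[k]=-1+\sqrt{1-E_0[k]},\qquad E_0[k]=\inf\operatorname{spec}\big(-\partial_\tau^2+1-g^2f'(k(\tau))\big). \tag{3}$$

The mean-field Lyapunov exponent of [1] is $\lambda_{\max}=\lambda[c]$. It has the sign of

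$$\chi=g^2f(c_0)-c_0 .$$

We call the network *regular*, *critical* or *chaotic* according as $\chi<0$, $\chi=0$ or $\chi>0$.

**Preparation.** We start from independent $x_i(0)\sim\mathcal N(0,c_0)$ and write each input as a sum of three independent white noises:

- a *context* $\xi^c_i$ of intensity $2\kappa\sigma^2$, where $0\le\kappa<1$;
- a *signal* $\xi^s_i$ of intensity $2(1-\kappa)\sigma^2$;
- a *warm-up* of intensity $2\omega(t)$, with $\omega$ defined in (A3).

The function $\omega$ decreases to zero. It holds the mean-field variance at $c_0$ and makes the mean-field covariance converge to $c$.

**Readout.** Each neuron belongs to the observed set $\mathcal A$ independently with probability $\alpha\in(0,1]$. At an integer time $T$ we observe $y_i=x_i(T)+\sqrt\Delta\,\zeta_i$ for $i\in\mathcal A$. The $\zeta_i$ are independent standard Gaussians and $0\le\Delta\le1$. The information per neuron about the signal older than $\tau$ is

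$$\mathcal M_T(\tau)=\lim_{N\to\infty}\frac1N\,I\big(\xi^s_{[0,T-\tau]}\,;\,y\,\big|\,J,\mathcal A,\xi^c\big). \tag{4}$$

## II. Effective single-neuron channel

We state the replica formula for a general network in discrete time. In this section $g$ is absorbed into the nonlinearity, so $J_{ij}\sim\mathcal N(0,1/N)$.

Let $w_i\in\mathbb R^d$ be the input history of neuron $i$. Let $\varphi:\mathbb R^d\to\mathbb R^d$ be smooth and bounded, with bounded derivative. We require $\varphi$ to be *causal*: its $l$-th component depends only on the components before $l$. The network and its observation are

$$w_i=\sum_jJ_{ij}\varphi(w_j)+v_i+\xi_i,\qquad y_i=a_iLw_i+\zeta_i . \tag{5}$$

The known input $v_i\sim\mathcal N(0,q)$ and the hidden input $\xi_i\sim\mathcal N(0,D-q)$ satisfy $D\succ0$ and $0\preceq q\preceq D$. The matrix $L$ is fixed, $a_i$ is Bernoulli with mean $\alpha$, and $\zeta_i$ is standard Gaussian. All these variables are independent. By causality, the mean-field equation

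$$\rho=\mathbb E\,\varphi(w)\varphi(w)^{\mathsf T},\qquad w\sim\mathcal N(0,D+\rho),$$

has a unique solution.

The *single-neuron channel* with parameters $0\preceq q\preceq D+\rho$ and $r\succeq0$ is

$$w=v+\xi,\qquad y=aLw+\zeta,\qquad Y=r^{1/2}\varphi(w)+Z .$$

Here $v\sim\mathcal N(0,q)$, $\xi\sim\mathcal N(0,D+\rho-q)$, and $Z$ is standard Gaussian. With $\mathcal O=(v,a,y,Y)$, define

$$\hat\varphi=\mathbb E[\varphi(w)\mid\mathcal O],\qquad \hat u=\mathbb E\big[aL^{\mathsf T}\zeta+\partial\varphi(w)^{\mathsf T}r^{1/2}Z\mid\mathcal O\big], \tag{6}$$

$$\iota(q,r)=I(w;y,Y\mid v,a),\qquad \mathcal Q(q,r)=\mathbb E\,\hat\varphi\hat\varphi^{\mathsf T},\qquad \mathcal R(q,r)=\mathbb E\,\hat u\hat u^{\mathsf T}.$$

A *fixed pair* consists of matrices $0\preceq Q\preceq\rho$ and $R\succeq0$ with

$$Q=\mathcal Q(q+Q,R),\qquad R=\mathcal R(q+Q,R). \tag{7}$$

The matrix $Q$ measures how much of the recurrent input the decoder can predict. The matrix $R$ measures how much the later activity of the network reveals about a neuron's output.

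**Theorem 1.** *For the network (5), the limit $\mathcal I(q)=\lim_{N}N^{-1}I(w;y\mid J,v,a)$ exists, and*

$$\mathcal I(q)=\min_{\text{fixed pairs}}\Big\{\iota(q+Q,R)-\tfrac12\operatorname{tr}R(\rho-Q)\Big\}. \tag{8}$$

*If $(Q,R)$ is a minimizer and $0\preceq q'\preceq D$ satisfies $q'\preceq q$ or $q'\succeq q$, then*

$$\mathcal I(q')\le\mathcal I(q)-\tfrac12\operatorname{tr}R(q'-q). \tag{9}$$

The theorem assumes neither weak coupling nor uniqueness of the fixed pair. It is proved in Appendix B. Appendix C obtains (4) from (8) by sending the time step to zero.

## III. Effect of context on the memory time

For $\kappa<1$, the equation $U(k)=\kappa^2\sigma^4$ has exactly one root in $[0,c_0]$. Let $k_\kappa(\tau)$ be the even function that starts at this root and obeys $\dot k_\kappa=-\sqrt{U(k_\kappa)}$ for $\tau>0$. It is the stationary mean-field covariance of two copies of the network that share only $J$ and the context. Set

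$$\lambda_\kappa=\lambda[k_\kappa].$$

**Theorem 2.** *Let $g,\sigma>0$, $0\le\kappa<1$, $0<\alpha\le1$ and $0\le\Delta\le1$, and prepare the network as in Sec. I. The limit (4) exists for $1\le\tau\le T$. For every $\epsilon>0$ there is a constant $C$ such that, for all $\tau\ge1$,*

$$C^{-1}e^{(2\lambda_\kappa-\epsilon)\tau}\le\liminf_{T\to\infty}\mathcal M_T(\tau)\le\sup_{T\ge\tau}\mathcal M_T(\tau)\le Ce^{(2\lambda_\kappa+\epsilon)\tau}. \tag{10}$$

*The upper bound also holds for the information about the initial state and all inputs up to time $T-\tau$.*

The memory time is therefore $1/(2|\lambda_\kappa|)$, whatever $\alpha$ and $\Delta$ are.

The proof, in Appendix D, treats the second equation in (7) as a backward linearization of the dynamics. Without the conditional expectation in (6), it would grow at the rate $\lambda_{\max}$. But the readout carries only a bounded amount of information per neuron about the earlier trajectory. At most past times, the decoder therefore knows no more about the gain $\phi'(x)$ than the context tells it. The gain is then averaged given the context, and $\lambda[c]$ is replaced by $\lambda[k_\kappa]$.

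**Proposition 3.** *The exponent $\lambda_\kappa$ is negative and nondecreasing on $[0,1)$, with $\lambda_0=g\langle\phi'(X)\rangle-1$. As $\kappa\uparrow1$:*

1. *if $\chi<0$, then $\lambda_\kappa\to\lambda_{\max}<0$;*
2. *if $\chi=0$, then $-\lambda_\kappa\asymp\sqrt{1-\kappa}$;*
3. *if $\chi>0$, then $\lambda_\kappa$ has a strictly negative limit, although $\lambda_{\max}>0$.*

Thus the memory time for a weak signal on a known background diverges if and only if the network is critical. At criticality it is of the order of the inverse signal amplitude.

## IV. Sparse readouts

Take $\kappa=0$ and consider, as in [1], the scalar signal $z=N^{-1/2}\sum_i\xi_i^s$. For an interval of lags $W\subset[0,T]$, let $z_\mu$ be the coordinates of $z(T-\cdot)/\sqrt{2\sigma^2}$ in an orthonormal basis of $L^2(W)$. The memory curve of the best decoder, integrated over $W$, is

$$M_N(W)=\sum_\mu\mathbb E\big(\mathbb E[z_\mu\mid J,\mathcal A,y]^2\big).$$

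**Theorem 4.** *For $\kappa=0$, $0\le\Delta\le1$ and the preparation of Sec. I,*

$$\limsup_{\alpha\downarrow0}\,\limsup_{N\to\infty}\frac{M_N(W)}{\alpha}\le\frac{2\sigma^2}{c_0+\Delta}\int_We^{-2\tau}I_0\big(2g\langle\phi'(X)\rangle\tau\big)\,d\tau . \tag{11}$$

Here $I_0$ is the modified Bessel function. For $\Delta=0$, the right side is the curve computed in [1] for linear readouts. The proof is in Appendix E.

## V. Discussion

Whether memory lasts longest at the edge of chaos depends on what the decoder knows. Without context, even an optimal decoder of the whole state forgets at the rate of the linear memory curve, which does not vanish at the transition. With almost complete context, the memory time diverges there and nowhere else. In the chaotic phase a weak unknown signal is amplified until the context no longer determines the trajectory, and this keeps the memory time finite. In feed-forward networks, the analogous relaxation scale of two copies is the depth scale of [13].

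The results have three limits:

- We take $N\to\infty$ before $T\to\infty$, and we reach stationarity with the warm-up. We do not treat the invariant measure of a finite network.
- The quantities $\chi$ and $\lambda_{\max}$ are mean-field quantities. We make no claim about Lyapunov exponents at finite $N$.
- We determine the information that is present, and do not give an efficient decoder.

## Appendix A: Mean-field kernels

### 1. Stationary solutions and proof of Proposition 3

By Mehler's formula, $f$ is an odd power series with nonnegative coefficients, and it is strictly convex on $[0,c_0]$. Price's theorem gives

$$f'(k)=\langle\phi'(X)\phi'(X')\rangle\in(0,1],\qquad U(c_0)=c_0^2-2g^2\operatorname{Var}\ln\cosh X .$$

Since $\phi(su)/s$ decreases in $s$ for $u>0$, the ratio $U(c_0)/c_0^2$ increases with $c_0$ from $1-g^2$ to $1$. So (2) determines $c_0$ uniquely.

The function $U'=2(k-g^2f(k))$ is strictly concave and vanishes at zero, and $U(c_0)>0$. Hence $U''(0)>0$, and $U$ first increases and then possibly decreases. In particular $U>0$ on $(0,c_0]$, and $c$ decays exponentially.

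For $0<\kappa<1$, the root $k_\kappa(0)$ is unique and $U'(k_\kappa(0))>0$. By energy conservation, $k_\kappa$ is the only even solution with $0\le k\le c$ of

$$-\ddot k+k=g^2f(k)+2\kappa\sigma^2\delta_{\rm D}, \tag{A1}$$

where $\delta_{\rm D}$ is the Dirac function. This also holds for $\kappa=0$, where $k_\kappa\equiv0$ and $\lambda_0=g\langle\phi'\rangle-1<0$. The function $c$ solves (A1) with $\kappa=1$.

Let $k\ne0$ be an even decaying function with $\dot k=-\sqrt{U(k)}$ for $\tau>0$. The operator in (3) is a one-dimensional attractive well, so it has an isolated positive ground state $\psi$. As in [1], we test it on $|\dot k|$, which it maps to $U'(k(0))\delta_{\rm D}$. This gives

$$E_0[k]\int\psi\,|\dot k|=U'(k(0))\,\psi(0).$$

So $\lambda[k]$ has the sign of $-U'(k(0))$. Hence $\lambda_\kappa<0$. Since $U'(c_0)=-2\chi$, the exponent $\lambda_{\max}$ has the sign of $\chi$. Monotonicity of $\lambda_\kappa$ follows because $k_\kappa$ increases with $\kappa$.

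If $\chi\le0$, then $k_\kappa\to c$ uniformly as $\kappa\uparrow1$. If $\chi>0$, then $k_\kappa(0)$ tends to the smaller root of $U=\sigma^4$, where $U'>0$. If $\chi=0$, then $U''(c_0)<0$, so

$$U'(k_\kappa(0))\asymp c_0-k_\kappa(0)\asymp\sqrt{1-\kappa},$$

while $\psi(0)/\int\psi|\dot k_\kappa|$ has a positive limit. This proves Proposition 3. ∎

### 2. The warm-up

For a kernel $K$ write

$$\mathcal S_{t_*}K(t,t')=\int_{t_*}^t\!\int_{t_*}^{t'}e^{-(t-s)-(t'-s')}K(s,s')\,ds'ds .$$

On stationary kernels, $\mathcal S_{-\infty}=(1-\partial_\tau^2)^{-1}$. Let $\tilde c$ be the symmetric kernel obtained by iterating from zero the equation

$$\tilde c(t,t')=c_0e^{-(t-t')}+g^2\int_{t'}^t\!\int_0^{t'}e^{-(t-s)-(t'-s')}f(\tilde c(s,s'))\,ds'ds,\qquad t\ge t'\ge0. \tag{A2}$$

The kernel $c(t-t')$ solves the same equation with lower limit $-\infty$ in place of $0$. By monotonicity, $0\le\tilde c\le c$, and $\tilde c(t+u,t'+u)$ increases with $u$. Its limit is stationary, decays, starts at $c_0$, and solves $\ddot k=k-g^2f(k)$ for $\tau>0$. It therefore equals $c$.

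Define

$$\omega(t)=c_0-\sigma^2-g^2\int_0^te^{-u}f(\tilde c(t,t-u))\,du . \tag{A3}$$

The identity $\dot c(0+)=-\sigma^2$ reads $c_0-\sigma^2=g^2\int_0^\infty e^{-u}f(c(u))\,du$. Hence $\omega\downarrow0$. Moreover,

$$\tilde c=c_0e^{-t-t'}+\mathcal S_0\big(2(\sigma^2+\omega)\delta_{\rm D}+g^2f(\tilde c)\big). \tag{A4}$$

Indeed, the diagonal $d(t)$ of the right side obeys $\dot d=2(c_0-d)$, so it equals $c_0$. Splitting the integral at $t'$ then gives (A2). Equation (A4) is the mean-field equation of the prepared network.

Let $\mathcal T(k)=\mathcal S_0(2\kappa\sigma^2\delta_{\rm D}+g^2f(k))$, and define $\mathcal T_\infty$ likewise with $\mathcal S_{-\infty}$. Let $\tilde k=\lim_m\mathcal T^m(0)$. Monotonicity and uniqueness in (A1) give

$$\mathcal T_\infty^m(c)\downarrow k_\kappa\quad(m\to\infty),\qquad \tilde k(t+u,t'+u)\uparrow k_\kappa(t-t')\quad(u\to\infty). \tag{A5}$$

### 3. Green function

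Put $B_\infty=g^2f'(k_\kappa)$ and $\tilde B=g^2f'(\tilde k)\le B_\infty$. For $\theta>0$ and $B$ either of these kernels, let $\mathcal G_t$ on $[t,\infty)^2$ solve

$$\mathcal G_t(s,s')=e^{-(s-t)-(s'-t)}+\theta\,\mathcal S_t(B\mathcal G_t)(s,s').$$

Set $\lambda(\theta)=-1+\sqrt{\sup\operatorname{spec}(\partial_\tau^2+\theta B_\infty)}$. This is continuous in $\theta$, and $\lambda(1)=\lambda_\kappa$.

**Lemma A.** *If $\lambda>\lambda(\theta)$, then $\mathcal G_t(s,s')\le Ce^{\lambda(s+s'-2t)}$ for both kernels. If $-1<\lambda<\lambda(\theta)$ and $B=B_\infty$, then $\mathcal G_t(s,s)\ge C^{-1}e^{2\lambda(s-t)}$.*

*Proof.* It suffices to treat $B_\infty$ and $t=0$. On kernels $K=e^{\lambda(s+s')}\psi(s-s')$, the operator $\mathcal S_{-\infty}$ acts on $\psi$ as $((1+\lambda)^2-\partial_\tau^2)^{-1}$.

For the upper bound, take $\psi=((1+\lambda)^2-\partial_\tau^2-\theta B_\infty)^{-1}1\ge0$. It is bounded, because a Schrödinger semigroup with bounded potential has the same exponential growth rate on $L^\infty$ as on $L^2$ [14]. Then

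$$K=\mathcal S_{-\infty}\big(\theta B_\infty K+e^{\lambda(s+s')}\big)\ge\theta\,\mathcal S_0(B_\infty K)+(1+\lambda)^{-2}e^{-s-s'} .$$

For the lower bound, let $\psi$ be the Dirichlet ground state on a sufficiently long centered interval, extended by zero. Then $((1+\lambda)^2-\partial_\tau^2)\psi\le\theta B_\infty\psi$ as distributions. Since $K$ is supported on a strip,

$$K\le\theta\,\mathcal S_{-\infty}(B_\infty K)\le\theta\,\mathcal S_0(B_\infty K)+Ce^{-s-s'} .$$

Iterating these Volterra inequalities proves both claims. ∎

## Appendix B: Proof of the replica formula

We follow the Hamilton–Jacobi approach to inference [11,15], with a selection argument in the spirit of [16]. Pairing such an argument with a cavity identification [18] of a critical point is the strategy of [17]. That a potential improves along monotone iterations is familiar from threshold saturation [19]. We use convexity only along semidefinite directions.

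Below, $h=(q,r)$ and $p=(Q,R)$ are pairs of symmetric matrices, ordered componentwise, and $\mathbf 1$ is the pair of identity matrices. A pair $A$ is *semidefinite* if $A\succeq0$ or $A\preceq0$. The symmetric bilinear form

$$p\star h=\tfrac12\operatorname{tr}(Rq+Qr)$$

is nonnegative on nonnegative pairs. The *overlap* of a function $F(h)$ is the pair $p$ such that $\partial_AF=p\star A$ for all $A$.

### 1. Interpolating networks

Give $J_{ij}$ variance $s_{ij}/N$ with $s_{ij}\in[0,1]$. Give $v_i$ covariance $q_i$, and give $\xi_i$ covariance

$$\Sigma_i=D+\rho-q_i-\rho\,N^{-1}\textstyle\sum_js_{ij}\succeq0 .$$

Reveal in addition $Y_i=r_i\varphi_i+r_i^{1/2}Z_i$, where $\varphi_i=\varphi(w_i)$. The parameters are constant on one or two blocks of neurons, whose proportions converge.

Let $\mathbb P_0$ be the reference law under which $Y_i\sim\mathcal N(0,r_i)$ and the $y_i$ are pure noise. The density of the data with respect to $\mathbb P_0$ is

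$$\mathcal Z=\mathbb E_\xi\exp\sum_i\Big(Y_i\cdot\varphi_i-\tfrac12\varphi_i\cdot r_i\varphi_i+a_iy_i\cdot Lw_i-\tfrac12a_i|Lw_i|^2\Big),$$

where $\mathbb E_\xi$ averages over a fresh hidden input. Put

$$F_N=N^{-1}\mathbb E\ln\mathcal Z=N^{-1}\mathbb E_0\,\mathcal Z\ln\mathcal Z\ge0 .$$

For homogeneous parameters, $F_N(s,h)$ is continuous on

$$\mathcal D=\{0\le s\le1,\ \ 0\preceq q\preceq D+(1-s)\rho,\ \ r\succeq0\}.$$

Its initial value is

$$\psi(h)=F_N(0,h)=\tfrac12\operatorname{tr}r\rho+\tfrac\alpha2\operatorname{tr}L(D+\rho)L^{\mathsf T}-\iota(h).$$

We need four facts. Derivatives are taken where $q_i,r_i,\Sigma_i\succ0$.

**(a) Mean-field limit** (compare [20]). After integrating out $J$, $v$ and $\xi$, the density of $w$ is a product of Gaussian densities with covariances

$$q_i+\Sigma_i+N^{-1}\textstyle\sum_js_{ij}\varphi_j\varphi_j^{\mathsf T}\succeq D .$$

The leading $l\times l$ block of this matrix depends only on coordinates before $l$. Given those coordinates, the $w_i^l$ are therefore independent Gaussians. By induction on $l$ and the law of large numbers, the empirical law of the $w_i$ in each block converges to $\mathcal N(0,D+\rho)$, with all moments. In particular, for (5),

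$$N^{-1}I(w;y\mid J,v,a)=\tfrac\alpha2\operatorname{tr}L(D+\rho)L^{\mathsf T}-F_N(1,q,0)+o(1). \tag{B1}$$

**(b) Concentration.** Collect the signals $a_iLw_i$ and $r_i^{1/2}\varphi_i$ in a vector $\mathbf s$, and their unit-noise observations in $\mathbf y$. Then

$$\ln\mathcal Z=\tfrac12|\mathbf y|^2+\ln\mathbb E_\xi e^{-|\mathbf y-\mathbf s|^2/2}.$$

By causality, the gradient of $\mathbf s$ in $v$ and in the standardized Gaussian variables has operator norm at most $C(1+|r|)^{1/2}(1+\|J\|)^d$. By Bayes' rule, the posterior law of $\mathbf y-\mathbf s$ averages to that of the observation noise. The Gaussian Poincaré inequality therefore gives

$$\operatorname{Var}\ln\mathcal Z\le CN,\qquad \mathbb E|\nabla_v\ln\mathcal Z|^2\le C(1+|r|)N . \tag{B2}$$

The Bernoulli variables contribute $O(N)$ to the variance, since changing one $a_i$ changes $\mathbb E[\ln\mathcal Z\mid a]$ by $O(1)$. For a single neuron, differentiating the same representation shows that $\nabla_v\ln\mathcal Z$ is the vector $\hat u$ of (6).

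**(c) Revealing information.** Let $u_i=\Sigma_i^{-1}\xi_i$, and let hats denote posterior means. Then $m=\nabla_{v,Y}\ln\mathcal Z$ has components $(\hat u_i,\hat\varphi_i)$. These have bounded moments on compact interior parameter sets. Define

$$\hat p=(\hat Q,\hat R)=N^{-1}\sum_i(\hat\varphi_i\hat\varphi_i^{\mathsf T},\ \hat u_i\hat u_i^{\mathsf T}).$$

A subscript will restrict the sum to a block.

Raise each $h_i$ to $h_i+\epsilon A$, with $A\succeq0$. Under $\mathbb P_0$ this adds to $(v_i,Y_i)$ a Brownian motion of covariance $A$, and $\mathcal Z$ solves the corresponding backward heat equation. By Itô's formula and Girsanov's theorem, under the true law,

$$d\ln\mathcal Z=N\,\hat p\star A\,d\epsilon+m\cdot dW,\qquad dm=\nabla^2\ln\mathcal Z\,dW . \tag{B3}$$

Here $W$ is a Brownian motion with covariance $A$ at each site.

Thus $F_N$ has overlap $\mathbb E\hat p$. This overlap increases with $h$, because $m$ is a martingale. So $F_N$ is increasing, and convex along semidefinite directions. The same holds when only one block is shifted. For $s=0$, we learn that $\psi$ has the increasing overlap $(\mathcal Q,\mathcal R)$. By dominated convergence in (6), this overlap is continuous up to the boundary.

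In interior computations we add $\vartheta\mathbf 1$ to all $h_i$, where $\vartheta$ is known and uniform on $[0,N^{-1/2}]$. This changes $F_N$ by $O(N^{-1/2})$ and preserves (B2). The second equation in (B3) then gives

$$\mathbb E\|\nabla^2\ln\mathcal Z\|_{\rm HS}^2\le CN^{3/2}. \tag{B4}$$

**(d) Changing the couplings.** Write $\mathcal Z$ as an integral over $w$; the Jacobian is one by causality. Differentiating $\mathbb E_0\mathcal Z\ln\mathcal Z$ gives

$$2N^2\partial_{s_{ij}}F_N=\mathbb E\big(\widehat{u_i\cdot\varphi_j}\big)^2+\mathbb E\Big[\operatorname{tr}\big((u_iu_i^{\mathsf T}-\Sigma_i^{-1})(\varphi_j\varphi_j^{\mathsf T}-\rho)\big)(1+\ln\mathcal Z)\Big].$$

The trace has mean zero, as one sees by differentiating $\mathbb E_0[\mathcal Z\mid J,v]=1$. We may therefore center $\ln\mathcal Z$.

Sum over $i\in\mathcal P$ and $j\in\mathcal P'$ for two blocks. The sum over $i$ is $O(\sqrt N)$ in $L^4$ by independence, and the sum over $j$ is $o(N)$ in $L^4$ by (a). With (B2), the second term totals $o(N^2)$.

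In the first term, the posterior covariance of $u_i$ and $\varphi_j$ is a block of $\nabla^2\ln\mathcal Z$. It is negligible by (B4). Hence

$$\sum_{i\in\mathcal P,\,j\in\mathcal P'}\partial_{s_{ij}}F_N=\tfrac12\mathbb E\operatorname{tr}\hat R_{\mathcal P}\hat Q_{\mathcal P'}+o(1). \tag{B5}$$

The error is bounded on compact interior parameter sets.

**Lemma B1.** *Let $F$ be differentiable at $h$ with overlap $p$. Consider interpolating networks with parameters in a compact interior set. Suppose that, for every small $A$, their free energy after shifting all $h_i$ by $A$ is within $\eta+o(1)$ of $F(h+A)$. Then $\limsup_N\mathbb E|\hat p-p|^2$ is bounded by a quantity that tends to zero with $\eta$.*

*Proof.* Fix $0\preceq A\preceq\mathbf 1$ and a small $\epsilon_0$. Let $\hat p_\epsilon$ be the process in (B3).

Convexity traps directional derivatives between difference quotients. So, in the limit $N\to\infty$, the mean overlaps at shifts $0$ and $\epsilon_0\mathbf 1$ both differ from $p$ by at most $o_{\epsilon_0}(1)+C\eta/\epsilon_0$. For the second shift, use the derivative in direction $\mathbf 1$ and monotonicity.

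By monotonicity, the same bound holds for

$$N^{-1}\mathbb E|m_\epsilon-m_0|^2=\operatorname{tr}\mathbb E(\hat p_\epsilon-\hat p_0),\qquad \epsilon\le\epsilon_0 .$$

Thus $\hat p_\epsilon$ is close to $\hat p_0$ in $L^1$. By (B2) and (B3), $\int_0^{\epsilon_0}\hat p_\epsilon\star A\,d\epsilon$ has variance $O(1/N)$. Hence $\hat p_0\star A$ is close to $p\star A$ in $L^1$, and in $L^2$ by the moment bounds.

Such pairs $A$ span the space. Take $\epsilon_0=\sqrt\eta$, or let $\epsilon_0\downarrow0$ if $\eta=0$. ∎

### 2. Comparison principle

By (B2), (c) and (B5), every subsequence of $F_N$ has a locally uniform limit point $F$ in the interior. Lemma B1 and (B5) give, almost everywhere,

$$\partial_sF=\tfrac12\,p\star p,\qquad 0\preceq Q\preceq\rho,\qquad R\succeq0,\qquad \operatorname{tr}R\le C(1+|r|), \tag{B6}$$

where $p$ is the overlap of $F$. So $F$ extends to a locally Lipschitz function on $\mathcal D$, with $F(0,\cdot)=\psi$. The convergence extends to the boundary, because the $F_N$ are uniformly Lipschitz in $h$ there.

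Since $p$ increases with $h$, so does $\partial_sF$. By symmetry of mixed distributional derivatives, $p$ increases with $s$. Hence $F$ is also convex in $s$.

Say that a function $V$ is *supported* if every interior point $(s,h)$ admits a pair $p$, with $0\preceq Q\preceq\rho$, such that

$$V(s',h')\ge V(s,h)+\tfrac12(s'-s)\,p\star p+p\star(h'-h). \tag{B7}$$

We require this for nearby points with $h'=h$, and for nearby points with $s'=s$ and $h'-h$ semidefinite. Every limit point $F$ is supported: use convexity at differentiability points where (B6) holds, and pass to limits.

**Lemma B2.** *Let $V$ be upper semicontinuous and supported, with $V(0,\cdot)=\psi$ and $V\le C(1+|r|)$. Then $V\le F$ in the interior of $\mathcal D$, for every limit point $F$.*

*Proof.* Choose a basis $A_l\succeq0$ of the space of pairs, with $\sum_lA_l\preceq\mathbf 1$. Let $U_0,U_1,\dots$ be independent, with a smooth density on $[0,\epsilon]$. Set

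$$F_\epsilon(s,h)=\mathbb E\,F\big(s+U_0,\ h+\textstyle\sum_l U_lA_l\big).$$

An increasing pair-valued function of one variable satisfies $(p(U)-p(U'))\star(p(U)-p(U'))\ge0$. Averaging one variable at a time, as in Harris's inequality, gives $\mathbb E(p\star p)\ge\mathbb Ep\star\mathbb Ep$. So the overlap $p_\epsilon=(Q_\epsilon,R_\epsilon)$ of the smooth function $F_\epsilon$ satisfies

$$\partial_sF_\epsilon\ge\tfrac12\,p_\epsilon\star p_\epsilon .$$

Put $\Sigma_\epsilon=D+(1-s-\epsilon)\rho-q-\epsilon I$. On the set where $q,r,\Sigma_\epsilon\succ0$ and $0\le s<1-\epsilon$, define the barrier

$$\mathcal B=\operatorname{tr}\big(q^{-1}+r^{-1}+\Sigma_\epsilon^{-1}\big)+(1-\epsilon-s)^{-1}+e^{C's}(1+\operatorname{tr}r)^2 .$$

For $\eta>0$, the function $V-F_\epsilon-\eta\mathcal B$ attains its maximum on this set. Suppose that it does so at $s>0$. Then (B7) forces $F_\epsilon+\eta\mathcal B$ to have overlap $p$ and $s$-derivative $\frac12p\star p$ at that point. Therefore

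$$\eta\,\partial_s\mathcal B\le\tfrac12\operatorname{tr}(QR-Q_\epsilon R_\epsilon)=\eta\operatorname{tr}\big(Q\,\partial_q\mathcal B+R_\epsilon\,\partial_r\mathcal B\big).$$

For large $C'$ this is impossible, because $0\preceq Q\preceq\rho$, $R_\epsilon\succeq0$ and $\operatorname{tr}R_\epsilon\le C(1+|r|)$.

So the maximum is at $s=0$, where $V=\psi\le F_\epsilon$. Let $\eta\downarrow0$ and then $\epsilon\downarrow0$. ∎

Applying the lemma to two limit points shows that the whole sequence $F_N$ converges to a single function $F$.

### 3. Every fixed pair is a lower bound

For $0\preceq Q\preceq\rho$ and $R\succeq0$, put

$$\mathsf Tp=(\mathcal Q,\mathcal R)(h+sp),\qquad \Phi(p)=\psi(h+sp)-\tfrac s2\,p\star p .$$

Let $F^*(s,h)$ be the maximum of $\Phi$ over the fixed points of $\mathsf T$.

Causality in (6) gives $\mathcal R^{ll}(q,r)\le C(1+\sum_{j>l}r^{jj})$. By backward induction, $p\preceq\mathsf Tp$ implies $|R|\le C(1+|r|)$. Thus, if $\mathsf Tp-p$ is semidefinite, the iteration of $\mathsf T$ converges monotonically to a fixed point. Starting at zero shows that fixed points exist. By compactness, the maximum $F^*$ is attained and is upper semicontinuous.

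Along such an iteration, convexity of $\psi$ in semidefinite directions gives

$$\Phi(\mathsf Tp)-\Phi(p)\ge\tfrac s2\,(\mathsf Tp-p)\star(\mathsf Tp-p)\ge0 .$$

Now let $p$ be a maximizer at $(s,h)$. Let $(s',h')\in\mathcal D$ lie above $(s,h)$ in all components, or below it in all components. At the new point $\mathsf Tp-p$ is semidefinite, so $F^*(s',h')\ge\Phi_{s',h'}(p)$. Convexity of $\psi$ then gives (B7) for $V=F^*$, even at boundary points.

By Lemma B2, $F^*\le F$ in the interior. From a boundary point with $s>0$, we reach the interior by moving down to $(1-\epsilon)(s,h)$ and then up by a small multiple of $\mathbf 1$. By (B7), this lowers $F^*$ by at most $O(\epsilon)$. Hence $F^*\le F$ on all of $\mathcal D$.

### 4. The limit is attained at a fixed pair

Let $(s,h)$ be an interior point where $F$ is differentiable and (B6) holds. Let $p$ be its overlap, and let $A$ be small and semidefinite.

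Single out a block $\mathcal P$ of $\lfloor\epsilon N\rfloor$ neurons. For $0\le\nu\le1$, set $s_{ij}=\nu s$ if $i$ or $j$ lies in $\mathcal P$, and $s_{ij}=s$ otherwise. Give $\mathcal P$ the parameter $h+A+(1-\nu)sp$, and give the other neurons $h$. These parameters are admissible because $Q\preceq\rho$. Call the free energy $\Gamma_N(\nu)$.

By (c) and (B5), $\Gamma_N(\nu)$ is within $C\epsilon+o(1)$ of $F(s,h)$. The same is true after any small common shift. The same formulas give

$$\Gamma_N'(\nu)=s\,\mathbb E\big[\hat p_{\mathcal P}\star(\hat p-p)-\tfrac12\hat p_{\mathcal P}\star\hat p_{\mathcal P}\big]+o(1).$$

Since $\|\hat p_{\mathcal P}\|_{L^2}\le C\epsilon$, Lemma B1 yields $\limsup_N|\Gamma_N(1)-\Gamma_N(0)|=o(\epsilon)$.

At $\nu=0$ the block is disconnected, so

$$\Gamma_N(0)\to(1-\epsilon)F(s-\epsilon s,h)+\epsilon\,\psi(h+A+sp).$$

At $\nu=1$, convexity and exchangeability give

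$$\Gamma_N(1)\ge F(s,h)+\epsilon\,p\star A+o(1),$$

with equality for $A=0$. Letting $\epsilon\downarrow0$, we find

$$F(s,h)+\tfrac s2\,p\star p+p\star A\le\psi(h+A+sp),$$

again with equality for $A=0$.

Hence $p=\mathsf Tp$ and $F(s,h)=\Phi(p)$. So $F\le F^*$ almost everywhere, and therefore everywhere by upper semicontinuity. Thus $F=F^*$. At $(1,q,0)$, equation (B1) turns this into (8), and (B7) into (9). ∎

## Appendix C: Passage to continuous time

Take a step $\delta$ with $1/\delta$ an integer, and put $n=T/\delta$. Discretize (1) by

$$x^0=w^0=x(0),\qquad x^j=e^{-\delta}x^{j-1}+w^j,\qquad w^j=\delta J\phi(x^{j-1})+\int_{(j-1)\delta}^{j\delta}\xi\,dt .$$

Then $x=Gw$, where $G^{jl}=e^{-(j-l)\delta}\mathbb 1_{j\ge l}$ and $\|G\|\le2/\delta$. For $\Delta>0$ this is a network (5) with

$$\varphi^0=0,\qquad \varphi^j=\delta g\,\phi(x^{j-1}),\qquad L=\Delta^{-1/2}e_n^{\mathsf T}G,$$

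and with diagonal $D$.

A *known part* $\mathcal K$ consists of an independent white component of each input, and possibly the initial state. Its intensity is deterministic and the same for all neurons. We require it to leave a hidden intensity of at least $(1-\kappa)\sigma^2$ on $[T-1,T]$. It defines a diagonal matrix $q$.

Let $H$ denote differential entropy, and put $H_N(\Delta)=N^{-1}H(y\mid J,\mathcal A,\mathcal K)$. Let $H_N^\delta(\Delta)$ be the same quantity for the discretized network.

**Lemma C.** *For $0<\Delta\le1$,*

$$|H_N(\Delta)-H_N^\delta(\Delta)|\le C_T\,\alpha\sqrt{\delta/\Delta},\qquad 0\le H_N(\Delta)-H_N(0)\le C\alpha\Delta,\qquad \limsup_N|H_N(\Delta)|\le C\alpha .$$

*The constant $C$ does not depend on $T$ or $\Delta$.*

*Proof.* For random vectors $X,X'$ in $\mathbb R^K$,

$$\big|H(X+\sqrt\Delta\zeta)-H(X'+\sqrt\Delta\zeta)\big|\le\big(K\,\mathbb E|X-X'|^2/\Delta\big)^{1/2}$$

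(compare [21]). To see this, differentiate along the segment from $X$ to $X'$, where the score is a conditional mean of $-\zeta/\sqrt\Delta$. Gronwall's inequality and the Gaussian tail of $\|J\|$ give $\mathbb E|x_i(T)-x_i^n|^2\le C_T\delta$. This proves the first bound.

Next, condition on everything except the hidden input on $[T-1,T]$. Shifting the path there by $(t-T+1)e$, for a vector $e$, changes that input by an adapted drift of size at most $C(1+\|J\|)|e|$. By Girsanov's formula, the Fisher information matrix of $x(T)$ is at most $C(1+\|J\|)^2I$. This bound survives mixing, taking marginals and adding noise.

De Bruijn's identity now gives the second bound, and Stam's inequality gives $H_N\ge-C\alpha$. The Gaussian maximum-entropy bound, with $\mathbb Ex_i(T)^2\to c_0$, gives the remaining inequality. ∎

By Theorem 1 and Lemma C, $\lim_NH_N$ exists for all $0\le\Delta\le1$. For $\Delta>0$ it equals

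$$\lim_{\delta\to0}\mathcal I(q)+\tfrac\alpha2\ln(2\pi e\Delta).$$

The quantity (4) is a difference of two such limits. It remains to prove (10) for $\Delta>0$, with constants independent of $\Delta$.

Gaussian expectations of $\phi(X)\phi(X')$ and $\phi'(X)\phi'(X')$ are Lipschitz in the covariance matrix. By Gronwall's inequality, at fixed $T$, the discretized kernels of Appendix A converge uniformly as $\delta\to0$. In particular, $G(D+\rho)G^{\mathsf T}\to\tilde c$. Since $0\le\tilde c\le c$ and $c$ is integrable,

$$\|G(D+\rho)G^{\mathsf T}\|\le C/\delta \tag{C1}$$

for small $\delta$.

In Appendix D we take $\delta$ small, depending on $T$, $\Delta$ and the desired accuracy. The bounds of Appendix A and Lemma C then hold for the discretization, with larger constants. These constants do not depend on $T$, $\delta$ or $\Delta$. Integrals over the time grid denote Riemann sums.

## Appendix D: Proof of the memory time

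Let $\mathcal F(q)=\mathbb E\big(\mathbb E[\varphi\mid v]\,\mathbb E[\varphi\mid v]^{\mathsf T}\big)$ be the analogue of $\mathcal Q$ without observations. It is increasing in $q$.

Let $q^c$ describe the context. Let $Q^c$ be the solution of $Q^c=\mathcal F(q^c+Q^c)$, which is unique by causality. A fixed pair at any $q\succeq q^c$ satisfies $Q\succeq\mathcal F(q+Q)$, and hence $Q\succeq Q^c$. In its single-neuron channel we can therefore split $v=v^c+v'$ into independent Gaussians, with $v^c\sim\mathcal N(0,q^c+Q^c)$. Put

$$\beta^j=\mathbb E[\phi'(x^j)\mid v^c],\qquad B^{jl}=g^2\,\mathbb E\beta^j\beta^l,\qquad k^c=G(q^c+Q^c)G^{\mathsf T}.$$

As $\delta\to0$, we have $k^c\to\tilde k$ and $B\to\tilde B$.

Define $\mathcal LR=\delta^2G^{\mathsf T}(B\circ R^+)G$. Here $\circ$ is the entrywise product, and $(R^+)^{jl}=R^{j+1,l+1}$, with zero last row and column. The map $\mathcal L$ is nilpotent, and it preserves $\preceq$ by Schur's theorem. Expanding the series shows that

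$$\Big[\sum_{m\ge0}(\theta\mathcal L)^m(G^{\mathsf T}MG)\Big]^{jj}=\operatorname{tr}(\mathcal G_jM), \tag{D1}$$

where $\mathcal G_j$ is the discretized Green function of Lemma A with source at time $j\delta$.

### 1. Lower bound

The vector $\hat u$ is the score of $(y,Y)$ with respect to $v$. In the channel $(q^c+Q^c,r)$, apply the Cramér–Rao inequality to the statistic $(y,Y)$, conditionally on $(v,a)$.

By (C1) and the Poincaré inequality, its covariance is at most

$$\operatorname{diag}\big(1+3c_0/\Delta,\ (1+C\delta\operatorname{tr}r)I\big).$$

The derivatives of its mean are $aL$ and $r^{1/2}\partial_v\mathbb E[\varphi\mid v]$. Hence

$$\mathcal R(q^c+Q^c,r)\succeq\frac{\alpha}{1+3c_0}\,G^{\mathsf T}e_ne_n^{\mathsf T}G+\frac{\mathcal Lr}{1+C\delta\operatorname{tr}r}. \tag{D2}$$

Fix $\theta<1$, and let

$$r_m=\epsilon_1\sum_{l<m}(\theta\mathcal L)^l(G^{\mathsf T}e_ne_n^{\mathsf T}G).$$

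By (D1), Lemma A and $\lambda_\kappa<0$, we have $\delta\operatorname{tr}r_m\le C\epsilon_1$. Choose $\epsilon_1$ small, independently of $T$, so that (D2) gives $\mathcal R(q^c+Q^c,r_m)\succeq r_{m+1}$.

By induction, every fixed pair at $q^c$ satisfies $R\succeq r_m$ for all $m$. Thus $R^{jj}\ge\epsilon_1\mathcal G_j(n,n)$. Apply (9), with $q'$ revealing the signal up to $T-\tau$, and let $\delta\to0$. This gives

$$\mathcal M_T(\tau)\ge(1-\kappa)\sigma^2\epsilon_1\int_{T-\tau-1}^{T-\tau}\mathcal G_t(T,T)\,dt .$$

As $T\to\infty$, the kernel $\tilde B$ converges to $B_\infty$ on the relevant window, by (A5). Lemma A, with $\theta$ close to one, gives the lower bound in (10).

### 2. Upper bound: the backward equation

For an integer $t_0\in[0,T-1]$, let $q=q_{t_0}$ describe the context, the initial state, and all inputs up to $t_0$. Put $q_{-1}=q^c$ and $\ell=T-t_0$. Let $(Q,R)$ minimize (8) at $q$. We work in the channel $(q+Q,R)$ and write

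$$u_j=\sqrt{R^{jj}}=\|\hat u^j\|_2 .$$

We use (9) twice. With $q'=q_{t_0-1}$ it gives

$$\mathcal I(q_{t_0-1})-\mathcal I(q_{t_0})\le C\max_{t_0-1\le j\delta\le t_0}u_j^2 . \tag{D3}$$

With $q'=(q+D)/2$, together with Lemma C, it gives

$$\delta\sum_{j\delta>t_0}u_j^2\le C . \tag{D4}$$

Let $\eta^j=(R^{1/2}Z)^{j+1}$ for $j<n$, and $\eta^n=0$. Let $\hat\zeta=\mathbb E[a\zeta\mid\mathcal O]/\sqrt\Delta$. Equation (6) reads

$$\hat u=G^{\mathsf T}\big(\delta g\,\mathbb E[\phi'(x)\circ\eta\mid\mathcal O]+\hat\zeta e_n\big).$$

For $j\delta\in(T-1,T]$, this implies $e^{-1}\|\hat\zeta\|_2\le u_j+g\delta\sum_{l>j}u_l$. Averaging over these $j$ and using (D4) gives $\|\hat\zeta\|_2\le C$.

Define

$$X^j=\mathbb E[(\phi'(x^j)-\beta^j)\eta^j\mid\mathcal O],\qquad \|X^j\|_2=\varepsilon_ju_{j+1},$$

with $\varepsilon_j=0$ if $\eta^j=0$. Since $\eta$ is independent of $(x,\beta)$, we have $\varepsilon_j\le1$. Jensen's and Young's inequalities give, for any $\theta>1$,

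$$R\preceq\theta\,\mathcal LR+C_\theta\,G^{\mathsf T}\,\mathbb E(\mathbf b\mathbf b^{\mathsf T})\,G,\qquad \mathbf b=\delta gX+\hat\zeta e_n .$$

Fix $\lambda\in(\lambda_\kappa,0)$, and take $\theta$ so close to one that $\lambda(\theta)<\lambda$. Iterating the last inequality and using (D1) and Lemma A, we obtain

$$u_j\le C\Big(e^{\lambda(n-j)\delta}+\delta\sum_{j\le l<n}e^{\lambda(l-j)\delta}\varepsilon_lu_{l+1}\Big).$$

Gronwall's inequality yields, at $t=j\delta$,

$$u_j\le C\exp\Big(\lambda(T-t)+C\int_t^T\varepsilon\Big). \tag{D5}$$

We prove below that, for every $\epsilon>0$,

$$\int_{t_0}^T\varepsilon\le\epsilon\ell+C_\epsilon , \tag{D6}$$

with $C_\epsilon$ independent of $t_0$ and $T$. Then (D3) is at most $C_\epsilon' e^{2(\lambda+C\epsilon)\ell}$. Summing over $t_0\le T-\lfloor\tau\rfloor$ proves the upper bound in (10), including the statement about the whole history.

### 3. Upper bound: the decoder learns little about the gains

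Let $b$ be $\phi$ or $\phi'$; both are 1-Lipschitz. Put $\tilde b^j=b(x^j)-\mathbb E[b(x^j)\mid v]$. By (C1) and Gaussian concentration, the variable $\int\gamma\tilde b$ is sub-Gaussian given $v$, with a uniform constant, whenever $\int\gamma^2=1$.

Let $\mathsf K$ be the relative entropy of the law of $x_{[0,T-1]}$ given $\mathcal O$, with respect to its law given $v$. For $\gamma$ supported on $[0,T-1]$, the Donsker–Varadhan inequality gives

$$\mathbb E\big[(\textstyle\int\gamma\tilde b)^2\mid\mathcal O\big]\le C(1+\mathsf K).$$

By duality and Cauchy–Schwarz, every square-integrable random vector $\Theta$ therefore satisfies

$$\int_0^{T-1}\big|\mathbb E[\tilde b(t)\,\Theta\mid\mathcal O]\big|^2dt\le C(1+\mathsf K)\,\mathbb E\big[|\Theta|^2\mid\mathcal O\big]. \tag{D7}$$

Put $\Xi=R^{1/2}(\varphi-\mathbb E[\varphi\mid v])$. We claim that

$$\mathbb E|\Xi|^2\le C,\qquad \mathbb E\,\mathsf K\le C . \tag{D8}$$

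For steps up to $t_0$, induction shows that $\varphi^j$ is a function of $v$, so that $Q^{jj}=\rho^{jj}$ and $w^j=v^j$. Moreover, $\operatorname{Cov}(\varphi\mid v)\preceq C\delta I$ by (C1). The first bound now follows from (D4).

For the second, the chain rule and the Gaussian channel bound give

$$\mathbb E\,\mathsf K\le I(x_{[0,T-1]};y\mid v,a)+\tfrac12\mathbb E|\Xi|^2 .$$

The hidden signal on $[T-1,T]$ adds to $x^n$ an independent Gaussian whose variance is bounded below. The mutual information is therefore bounded, uniformly in $\Delta$.

Now write $\eta^j=u_{j+1}\,n_j\cdot Z$ with a unit vector $n_j$. Let

$$k=G(q+Q)G^{\mathsf T},\qquad X'_j=\mathbb E[\tilde b^j\,n_j\cdot Z\mid\mathcal O]\quad\text{with }b=\phi' .$$

The Poincaré inequality in the variable $v'$ gives

$$\varepsilon_j\le\sqrt{(k-k^c)^{jj}}+\|X_j'\|_2 .$$

We show that the average of each term over $[t_0,T]$ tends to zero as $\ell\to\infty$, uniformly in $t_0$. This implies (D6).

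*The second term.* The vector $\tilde Y=Z+\Xi$ is a function of $\mathcal O$. Substituting $Z=\tilde Y-\Xi$ gives

$$|X_j'|\le\big(1+(n_j\cdot\tilde Y)^2\big)^{1/2}\,\big|\mathbb E[\tilde b^j\,(1,\Xi)\mid\mathcal O]\big| .$$

By Cauchy–Schwarz and (D7),

$$\frac1\ell\int_{t_0}^{T-1}|X'|\le C\Big(\frac{A_1A_2A_3}{\ell}\Big)^{1/2},$$

where

$$A_1=\frac1\ell\int_{t_0}^{T-1}\big(1+(n\cdot\tilde Y)^2\big),\qquad A_2=1+\mathsf K,\qquad A_3=\mathbb E[1+|\Xi|^2\mid\mathcal O].$$

All three have bounded mean by (D8). So the left side tends to zero in probability, uniformly. Since $\mathbb E(X'_j)^4\le3$, the average of $\|X'_j\|_2$ also tends to zero.

*The first term.* Iterate $Q_{m+1}=\mathcal F(q+Q_m)$ from $Q_0=Q$. This sequence decreases.

Apply (D7) with $b=\phi$ and $\Theta=1$, and use $|\phi|\le1$ on the last time unit. With (D8), this gives $\operatorname{tr}(Q_0-Q_1)\le C\delta$. The Poincaré inequality and $\|G\|\le2/\delta$ give

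$$\operatorname{tr}(Q_{m+1}-Q_{m+2})\le4g^2\operatorname{tr}(Q_m-Q_{m+1}).$$

Consequently,

$$\delta\operatorname{tr}G(Q-Q_m)G^{\mathsf T}\le C_m . \tag{D9}$$

Next, $Q_m$ is dominated by the iterate started from $\rho$. For that iterate, $G(q+Q_m)G^{\mathsf T}$ converges as $\delta\to0$ to $(\mathcal T+K_0)^{m+1}(\tilde c)$. Here $K_0$ is the covariance contributed by the revealed history, so

$$0\le K_0(t,t')\le c_0e^{-(t-t_0)_+}.$$

These iterates lie between $0$ and $\tilde c$, by (A4). Since $f$ is increasing and 1-Lipschitz, induction gives

$$(\mathcal T+K_0)^{m}(\tilde c)(t,t')\le\mathcal T_\infty^m(c)(t-t')+C_me^{-(t-t_0)_+/2}.$$

Together with (D9), this bounds the average of $k^{jj}$ over $[t_0,T]$ by

$$\mathcal T_\infty^{m+1}(c)(0)+C_m/\ell+o_\delta(1).$$

By (A5), the first term tends to $k_\kappa(0)$ as $m\to\infty$. Also by (A5), the average of $\tilde k(t,t)$ tends to $k_\kappa(0)$ as $\ell\to\infty$, uniformly in $t_0$. The average of $(k-k^c)^{jj}\ge0$ therefore tends to zero.

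This proves (D6) and completes the proof of Theorem 2. ∎

## Appendix E: Proof of the sparse-readout bound

First fix $\delta$ and $\Delta>0$. Backward induction in (6) shows that every fixed pair has $R=O(\alpha)$. Hence, as $\alpha\to0$, $Q$ tends to the solution $Q_q$ of $Q_q=\mathcal F(q+Q_q)$.

Since $\partial_r\iota=\frac12(\rho-\mathcal Q)$, the terms linear in $R$ cancel in (8). What remains is the information of a scalar Gaussian channel:

$$\mathcal I(q)=\frac\alpha2\ln\Big(1+\frac{[G(D+\rho-q-Q_q)G^{\mathsf T}]^{nn}}{\Delta}\Big)+o(\alpha).$$

The errors in Lemma C are proportional to $\alpha$. This expansion therefore carries over to entropy differences in continuous time, including $\Delta=0$.

Now reveal a component of the signal that carries a fraction $\epsilon\le\frac12$ of its variance, at lags in $W$. Let $\mathcal J_N$ be the information per neuron that $y$ carries about this component, given $J$ and $\mathcal A$. Then

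$$\lim_{\alpha\downarrow0}\lim_{N\to\infty}\frac{\mathcal J_N}{\alpha}=\frac12\ln\frac{c_0+\Delta}{c_0+\Delta-k^\epsilon(T,T)},\qquad k^\epsilon=\mathcal S_0\big(2\epsilon\sigma^2\mathbb 1_{T-W}\,\delta_{\rm D}+g^2f(k^\epsilon)\big). \tag{E1}$$

Linearizing at $\epsilon=0$ and summing the Volterra series gives

$$k^\epsilon(T,T)=2\epsilon\sigma^2\int_We^{-2\tau}\sum_{m\ge0}\frac{(g\langle\phi'\rangle\tau)^{2m}}{(m!)^2}\,d\tau+o(\epsilon).$$

The series equals $I_0(2g\langle\phi'\rangle\tau)$.

Finally, the relative entropy of any law with respect to a standard Gaussian is at least half the squared norm of its mean. Apply this to the posterior law of the normalized revealed component. Its posterior mean is $\sqrt\epsilon$ times that of the normalized signal.

Reversing the sign of one neuron, together with its inputs, couplings and readout noise, preserves the joint law. So the posterior means of the signals at different neurons are uncorrelated. It follows that

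$$\mathcal J_N\ge\tfrac\epsilon2M_N(W).$$

Insert this into (E1) and let $\epsilon\downarrow0$ to obtain (11). ∎
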